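# Beating a Given Rate in Back-Pressure Power Control Is ∃ℝ-Complete

Claude

*Autonomous unpublished manuscript*

***Abstract*—Back-pressure power control maximizes a backlog-weighted sum of link rates in every time slot. This problem is known to be NP-hard. We determine its exact complexity for general channel gains: deciding whether the objective can strictly exceed a given value is complete for the existential theory of the reals (∃ℝ). So is deciding whether a given power allocation can be improved, globally or locally. None of these questions is therefore in NP, unless NP = ∃ℝ. Hardness holds for a single flow on a path, with 0/1 queues, unit noise and power budgets, gains from a fixed finite set, and at most two interferers per receiver. It also holds for unweighted sum-rate maximization. With no complexity assumption, we construct networks of $L$ links in which a simple allocation is suboptimal, yet every better rational allocation needs $2^{\Omega(L)}$ bits. Under the same restrictions, $2^{O(L)}$ bits always suffice.**

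***Index Terms*—Back-pressure routing, computational complexity, existential theory of the reals, interference channel, power control, sum-rate maximization.**

## I. Introduction

Back-pressure control [17] attains maximum stable throughput by solving one optimization problem per time slot. In a wireless network that treats interference as noise, the task is to choose the powers that maximize a sum of link rates weighted by differential backlogs. This is the *back-pressure power control* (BPPC) problem.

Luo and Zhang [10] proved that sum-rate maximization for the interference channel is NP-hard. Matskani, Sidiropoulos, and Tassiulas [11, Claim 1] proved the same for BPPC, by using zero backlogs to isolate an interference channel within a network. NP-hardness is also known for other multicarrier formulations [8] and for link selection under geometric path loss [2]; see [6], [9] for overviews. To our knowledge, no stronger class has been shown to reduce to BPPC or to sum-rate maximization, and neither problem has been placed in NP. The instances of [11] have on/off optima, so their difficulty lies entirely in choosing the active links.

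Here we show that choosing the power *levels* is as hard as solving arbitrary systems of real polynomial equations and inequalities. The problems that reduce to that task in polynomial time form the class ∃ℝ [15], [16]. It satisfies NP ⊆ ∃ℝ ⊆ PSPACE [5], and is widely believed to be larger than NP. We prove that deciding whether a given value, or a given allocation, can be strictly beaten is ∃ℝ-complete. We also show that beating an allocation can require exponentially many bits. As in [10], [11], the gains are not required to follow a geometric path-loss law.

Several of our tools are borrowed. Backlog reduction comes from [11]. Testing local optimality through quartic forms goes back to Murty and Kabadi [13]. Hardness of polynomial positivity questions over the reals is known [4], [15], as is the use of repeated squaring to handle strict inequalities [16]. Small-scale Taylor expansions were used in ∃ℝ reductions by Miltzow and Schmiermann [12], and our moment matching uses Prouhet's sign pattern [18]. The new step is an embedding of sparse quartic forms into the sum rate, in which every unwanted Taylor coefficient up to order six cancels exactly.

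## II. System Model

We use the model of [11]. A network has $N$ nodes and $L$ directed links. Link $\ell$ transmits with power $p_\ell\ge0$ and has noise power $V_\ell>0$. The gain from the transmitter of link $k$ to the receiver of link $\ell$ is $G_{k\ell}\ge0$, with any spreading gain absorbed. For $k\neq\ell$, we say that $\ell$ *hears* $k$ if $G_{k\ell}>0$. The signal to interference plus noise ratio (SINR) is

$$\gamma_\ell(\mathbf p)=\frac{G_{\ell\ell}p_\ell}{V_\ell+\sum_{k\ne\ell}G_{k\ell}p_k}.\tag{1}$$

Let $W_i$ be the queue length at node $i$, taken to be zero at the destination. Link $\ell=(i,j)$ has differential backlog $D_\ell=\max\{0,W_i-W_j\}$. An allocation is *feasible* if the powers of the links leaving each node $i$ add up to at most $P_i$. BPPC maximizes

$$F(\mathbf p)=\sum_{\ell=1}^LD_\ell\log_2\bigl(1+\gamma_\ell(\mathbf p)\bigr)\tag{2}$$

over feasible allocations. *Unweighted sum-rate maximization* is the case of node-disjoint links with all $D_\ell=1$. Queue lengths are integers, the other data are rational, and all numbers are written in binary.

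## III. Exact Complexity

Consider the following three questions.

- **Q1:** Given a rational $\tau$, is there a feasible $\mathbf p$ with $F(\mathbf p)>\tau$?
- **Q2:** Given a rational feasible $\mathbf p^0$, is there a feasible $\mathbf p$ with $F(\mathbf p)>F(\mathbf p^0)$?
- **Q3:** Given a rational feasible $\mathbf p^0$, are there such allocations $\mathbf p$ arbitrarily close to $\mathbf p^0$?

Our main result classifies all three. All proofs are in the Appendix.

*Claim 1:* Q1, Q2, and Q3 are ∃ℝ-complete under polynomial-time many-one reductions. For every fixed $\eta>0$ there is a finite set $\mathcal G$ of rationals such that hardness holds under all of the following restrictions at once.

1. The network is a directed path carrying a single flow, and every queue length is 0 or 1.
2. All noise powers and power budgets equal 1.
3. All gains belong to $\mathcal G$, and $G_{k\ell}\le\eta$ for $k\ne\ell$.
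4. Each link hears at most two links, and is heard by at most an absolute constant number of links.
5. The allocation $\mathbf p^0$ is a Karush–Kuhn–Tucker (KKT) point with entries in $\{0,\frac12,1\}$, and $\tau=F(\mathbf p^0)$ is an integer.

The same holds for unweighted sum-rate maximization under restrictions 2–5.

Since NP ⊆ ∃ℝ, Claim 1 contains the NP-hardness theorem of [11]. It also bears on successive convex approximation [11], [14], which seeks KKT points. Unless NP = ∃ℝ, the suboptimality of a KKT point does not in general have a short, efficiently checkable certificate of any kind. The natural certificate, a better allocation, fails unconditionally.

*Claim 2:* There are instances satisfying restrictions 1–5, with $L$ arbitrarily large, in which $\mathbf p^0$ is not a local maximum, yet every rational feasible $\mathbf p$ with $F(\mathbf p)>F(\mathbf p^0)$ has an entry whose denominator has $2^{\Omega(L)}$ bits. Conversely, under restrictions 1–5, if $\mathbf p^0$ can be improved at all, then it can be improved by a rational allocation with $2^{O(L)}$ bits.

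In back-pressure operation the gains may stay fixed while the queues change. The queue state alone can carry the hardness.

*Claim 3:* There is a sequence of single-flow path networks $\mathcal W_n$, constructible in time polynomial in $n$, with the following property. Q1, Q2, and Q3 remain ∃ℝ-complete when the input consists only of $n$, a 0/1 queue state of $\mathcal W_n$, and $\tau$ or $\mathbf p^0$.

The proofs rest on *rate shaping*. Given a sparse quartic form $q$, we build a network in which $\mathbf u$ measures the deviation of certain links from half power. After the other powers are optimized, the change in sum rate near $\mathbf u=\mathbf 0$ is

$$q(\mathbf u)-\sum_iu_i^6+O\Bigl(\sum_i|u_i|^7\Bigr).$$

If $q$ is positive somewhere, the quartic term produces a gain near the origin. If it is not, the sixth powers dominate the remainder over the whole feasible range. The cancellations must be exact, because the maximum of $q$ on the unit sphere can be positive but doubly exponentially small.

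## IV. Rate Shaping

In this section all links are node-disjoint and have unit weight and unit power budget.

### A. Building Blocks

We use two kinds of links. A *control link* has $p^0=\frac12$, and we describe its power by the *offset*

$$h=\rho(2p-1)\in[-\rho,\rho],$$

where $\rho>0$ is a small rational constant that is chosen last. A *probe* is heard by no link and has $p^0=1$. Raising a probe to full power never lowers $F$, so we keep all probes at full power. The *contribution* of a set of links is their total rate in nats, minus its value at $\mathbf p^0$.

*Block A:* Let $c>0$ be rational. A control link with SINR $2c\rho p/(1-c\rho)$ has $1+\gamma=(1+ch)/(1-c\rho)$. It contributes $\ln(1+ch)$.

*Block B:* Let $0<\alpha<\beta$ be rational, and let $w$ be a nonnegative rational combination of at most two offsets. A probe with SINR $(\beta/\alpha-1)p/(1+\beta w)$ contributes

$$g_{\alpha,\beta}(w):=\ln\frac{1+\alpha w}{1+\beta w}=-(\beta-\alpha)w+\frac{\beta^2-\alpha^2}{2}w^2+O(w^3).\tag{3}$$

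*Block C:* Let a control link with offset $z$ hear a control link with offset $x$, and have SINR $2\rho p/(1-\rho+x)$. Then $1+\gamma=(1+z+x)/(1-\rho+x)$. Together with the probe $g_{1/(1-\rho),\,2}(x)$, it contributes

$$\ln\frac{1+z+x}{1+2x}.\tag{4}$$

In each SINR above, the denominator is affine in the powers, with constant term $1-O(\rho)$ and at most two nonzero coefficients, each positive and $O(\rho)$. For small $\rho$, dividing by the constant term gives an SINR of the form (1) with unit noise, rational gains, and cross gains $O(\rho)$. *The contributions of the three blocks, as functions of the offsets, do not depend on $\rho$.*

### B. Shaping One Variable

*Lemma 1:* Let $f(h)=\sum_{k=1}^6f_kh^k$ have rational coefficients. There are one Block A and finitely many probes hearing only that link, whose total contribution satisfies

$$S_f(h):=\ln(1+ch)+\sum_jg_{\alpha_j,\beta_j}(h)=f(h)+O(h^7).$$

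### C. Shaping a Product

A *follower* is a control link with offset $z$, together with some probes, assembled from the blocks above. Its contribution $\Phi(z,\mathbf x)$ may also depend on the offsets $\mathbf x$ of other control links, called its *inputs*. We require

$$\partial_z\Phi(0,\mathbf 0)=0,\qquad\partial_z^2\Phi(0,\mathbf 0)<0.$$

By the implicit function theorem, $\partial_z\Phi=0$ defines an analytic *response* $z^*(\mathbf x)$ with $z^*(\mathbf 0)=0$. The *value* of the follower is $\phi(\mathbf x):=\Phi(z^*(\mathbf x),\mathbf x)$. The Taylor coefficients of $\Phi$ at the origin are rational, hence so are those of $z^*$ and $\phi$. Local concavity in $z$ gives

$$\Phi(z,\mathbf x)\le\phi(\mathbf x)\quad\text{for all }(z,\mathbf x)\text{ near the origin}.\tag{5}$$

*Lemma 2:* For each $\sigma\in\{-1,1\}$ there is a finite collection of followers with inputs $x_1,\dots,x_4$ whose values add up to

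$$\sigma x_1x_2x_3x_4+\sum_{i=1}^4(b_ix_i+b_i'x_i^2)+O(\|\mathbf x\|^7),\tag{6}$$

where $b_i,b_i'$ are rational. The same link may serve as several of the inputs.

### D. Shaping a Quartic Form

Call a quartic form *$B$-sparse* if it is given as a sum of terms $\pm u_iu_ju_ku_l$ in which each variable occupies at most $B$ positions in total. Terms and indices may repeat.

*Lemma 3:* Fix $B$ and $\eta>0$. There are a finite set $\mathcal G$ of rationals, a rational $\rho>0$, and a polynomial-time algorithm that turns any $B$-sparse quartic form $q$ in $n$ variables into an unweighted sum-rate instance with $O(n)$ links. The instance satisfies restrictions 2–5, with the constant in restriction 4 depending only on $B$. It has $n$ designated control links, with offsets $\mathbf u$, such that:

- (a) if $\mathbf p$ is feasible and $F(\mathbf p)>F(\mathbf p^0)$, then $q(\mathbf u)>0$;
- (b) if $q$ is positive somewhere, then $\mathbf p^0$ is not a local maximum.

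## V. Sparse Quartic Forms

It remains to supply hard forms. We use two published results.

*Fact 1 [1, Theorem 7]:* It is ∃ℝ-complete to decide whether a system of equations of the types $x=1$, $x+x'=x''$, and $xx'=1$ has a solution with all variables in $[\frac12,2]$.

*Fact 2 [3, Theorem 14.16]:* Let $S\subseteq\mathbb R$ be defined by a formula with one free variable and $m$ existentially quantified variables, whose polynomials have degree at most four and integer coefficients of at most $b$ bits. Then $S$ has a quantifier-free description by polynomials with integer coefficients of $b2^{O(m)}$ bits.

Every boundary point of $S$ is a root of a nonzero polynomial in this description. By Cauchy's root bound, every nonzero boundary point $r$ satisfies

$$|r|\ge2^{-b2^{O(m)}}.\tag{7}$$

Explicit constants for minima over compact sets are given in [7].

*Lemma 4:* There is an absolute constant $B$ with the following properties.

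- (a) For each $K\ge1$ there is a $B$-sparse quartic form $q_K$ in $3K+1$ variables, including $y_0$ and $y_K$, that is positive at some point with $y_0=1$. Wherever $q_K>0$,
$$0<|y_K|\le2^{1-2^K}|y_0|.\tag{8}$$
- (b) Deciding whether a $B$-sparse quartic form is positive somewhere is ∃ℝ-hard.

## VI. Conclusion

We have sharpened the NP-hardness of BPPC, and of sum-rate maximization, to ∃ℝ-completeness of the strict threshold question and of global and local improvability. The hard networks have sparse and weak interference and only finitely many gain values. Even so, the worst-case precision needed to improve an allocation in them is $2^{\Theta(L)}$ bits.

These results concern exact optimality, and give no new bound on approximation ratios. We leave two questions open. The first is the complexity of the non-strict question $\max F\ge\tau$, which is trivially true on our instances. The second is whether ∃ℝ-hardness persists when the gains follow a path-loss law in the plane.

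## APPENDIX

*Proof: (Lemma 1)* Let $M$ be a positive integer. Let $\omega:[0,64)\to\{-1,0,1\}$ be a step function with rational breakpoints that equals 1 near 0. Take $c=64M$. For each maximal interval $[a,b)$ on which $\omega$ is constant, take $1-\omega$ probes with $(\alpha,\beta)=(Ma,Mb)$. The first interval receives no probe, so every $\alpha$ is positive. Since

$$\ln\frac{1+Mbh}{1+Mah}=\int_a^b\frac{Mh}{1+tMh}\,dt,$$

the total contribution for small $|h|$ is

$$\int_0^{64}\frac{\omega(t)Mh}{1+tMh}\,dt=\sum_{j\ge0}(-1)^j(Mh)^{j+1}\int_0^{64}\omega(t)t^j\,dt.$$

It therefore suffices to arrange that

$$\int_0^{64}\omega(t)t^j\,dt=\frac{(-1)^jf_{j+1}}{M^{j+1}},\qquad j=0,\dots,5.\tag{9}$$

For $0\le k\le5$ and $\theta\in[-1,1]$, define

$$\omega_{k,\theta}=\operatorname{sgn}(\theta)\sum_{I\subseteq\{0,\dots,k-1\}}(-1)^{k-|I|}\,\mathbf 1_{[n_I,\,n_I+|\theta|)},\qquad n_I=2^k+\sum_{i\in I}2^i.$$

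The intervals are disjoint and lie in $[2^k,2^{k+1})$. Write $\Delta_s\psi(t)=\psi(t+s)-\psi(t)$. Then

$$\int\omega_{k,\theta}(t)t^j\,dt=\operatorname{sgn}(\theta)\int_{2^k}^{2^k+|\theta|}\Delta_1\Delta_2\Delta_4\cdots\Delta_{2^{k-1}}(t^j)\,dt,$$

where no difference is taken if $k=0$. This moment is zero for $j<k$, equals $k!\,2^{k(k-1)/2}\theta$ for $j=k$, and is $O(|\theta|)$ for $k<j\le5$. It is rational whenever $\theta$ is.

Now set $\omega=\mathbf 1_{[0,1/M)}+\sum_{k=0}^5\omega_{k,\theta_k}$. Equation $j$ of (9) involves only $\theta_0,\dots,\theta_j$, and is linear in $\theta_j$ with a fixed nonzero coefficient. Solving in order gives rationals $\theta_j=O(1/M)$, with constants depending only on $f$. For large $M$ they all lie in $[-1,1]$. The summands of $\omega$ have disjoint supports, so $\omega$ has the required form. ■

*Proof: (Lemma 2)* We use two families of followers. Below, $O_3$ denotes terms of total order at least three.

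For each of the six pairs $(x,y)=(x_i,x_j)$ with $i<j$, take one Block C and two further probes, with contribution

$$\Psi(z,x,y)=\ln\frac{1+z+x}{1+2x}+2g_{1/8,\,5/8}(z+y).$$

By (3),

$$\begin{aligned}\Psi&=-x-y-\tfrac12(z+x)^2+2x^2+\tfrac38(z+y)^2+O_3\\&=-x-y-\tfrac18(z+4x-3y)^2+\tfrac72x^2-3xy+\tfrac32y^2+O_3.\end{aligned}$$

This is a follower, and the coefficient of $xy$ in its value is $-3$.

Next let $\mathcal A=\{1,\dots,7\}^4$. For $i\ne j$ we have $\sum_{\mathbf a\in\mathcal A}a_ia_j=16\cdot7^4$. Put

$$\kappa=\frac{3}{16\cdot7^4},\qquad\alpha=\frac{1-\kappa}2,\qquad\beta=\frac{1+\kappa}2,$$

so that $\beta-\alpha=\beta^2-\alpha^2=\kappa$. For each $\mathbf a\in\mathcal A$, use Lemma 1 and four further probes to obtain the contribution

$$\Phi_{\mathbf a}(z,\mathbf x)=S_{f_{\mathbf a}}(z)+\sum_{i=1}^4g_{\alpha,\beta}(z+a_ix_i),\qquad f_{\mathbf a}(z)=4\kappa z-\tfrac52\kappa z^2+\sum_{k=3}^6f_{\mathbf a,k}z^k.$$

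The rationals $f_{\mathbf a,k}$ are still free. Whatever they are,

$$\Phi_{\mathbf a}=-\kappa\,\mathbf a^T\mathbf x-\frac\kappa2(z-\mathbf a^T\mathbf x)^2+\frac\kappa2(\mathbf a^T\mathbf x)^2+\frac\kappa2\sum_ia_i^2x_i^2+O_3.$$

This is a follower with response

$$z^*=\mathbf a^T\mathbf x+O(\|\mathbf x\|^2).\tag{10}$$

For $i<j$, the coefficient of $x_ix_j$ in its value is $\kappa a_ia_j$. These coefficients sum to 3 over $\mathcal A$ and cancel those of the first family. The total value thus has the form (6) through order two.

We now fix orders $k=3,4,5,6$ in turn, starting from $f_{\mathbf a,k}=0$. Suppose that $f_{\mathbf a,k}$ is increased by $\delta$, and mark the new functions with a tilde. The difference $\tilde\Phi_{\mathbf a}-\Phi_{\mathbf a}$ is a function $d(z)=\delta z^k+O(z^7)$ of $z$ alone. Applying (5) to both followers gives, for small $\mathbf x$,

$$d(z^*(\mathbf x))\le\tilde\phi_{\mathbf a}(\mathbf x)-\phi_{\mathbf a}(\mathbf x)\le d(\tilde z^*(\mathbf x)).$$

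Both responses satisfy (10), so

$$\tilde\phi_{\mathbf a}(\mathbf x)-\phi_{\mathbf a}(\mathbf x)=\delta(\mathbf a^T\mathbf x)^k+O(\|\mathbf x\|^{k+1}).\tag{11}$$

The powers $(\mathbf a^T\mathbf x)^k$, $\mathbf a\in\mathcal A$, span the forms of degree $k$ over $\mathbb Q$. To see this, let a linear functional $\Lambda$ vanish on all of them. The polynomial $\mathbf a\mapsto\Lambda((\mathbf a^T\mathbf x)^k)$ has degree at most six and vanishes on a grid with seven values per coordinate, so it is identically zero. Its coefficients are positive multiples of the values of $\Lambda$ on the monomials. Hence $\Lambda=0$.

The degree-$k$ part of the current total value has rational coefficients. By (11), rational changes to the $f_{\mathbf a,k}$ can turn it into any rational form of degree $k$ without affecting lower orders. We make it $\sigma x_1x_2x_3x_4$ for $k=4$ and zero for $k=3,5,6$, which gives (6). Each receiver in the construction hears at most one input, so identifying inputs leaves every block valid. ■

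*Proof: (Lemma 3)* For each term of $q$, take a copy of the collection in Lemma 2, with the sign and inputs of that term. For each variable $u_i$, apply Lemma 1 with

$$f(h)=-h^6-\sum(bh+b'h^2).$$

Here the sum runs over the positions that $u_i$ occupies, and $b,b'$ are the corresponding coefficients in (6). The resulting control link is the designated link with offset $u_i$.

For fixed $B$, only finitely many such polynomials $f$ occur. The instance is therefore assembled from $O(n)$ copies of modules on a fixed finite list. This gives the running time and restriction 4.

The contributions of the modules do not depend on $\rho$. Hence there are $\rho_0,C>0$, depending only on $B$, such that the following holds whenever all offsets have magnitude at most $\rho_0$. Every follower obeys (5), and the values of the followers and the contributions $S_f(u_i)$ add up to

$$q(\mathbf u)-\sum_iu_i^6+E(\mathbf u),\qquad|E(\mathbf u)|\le C\sum_i|u_i|^7.\tag{12}$$

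Indeed, the linear and quadratic terms cancel by the choice of $f$. The remainder of each module is bounded by a constant times the sum of $|u_i|^7$ over its variables, and each variable enters at most $B+1$ modules.

Fix a rational $\rho\le\min\{\rho_0,1/C\}$, small enough that all blocks on the list are valid and all cross gains are at most $\eta$. The gains now range over a finite set that depends only on $B$ and $\eta$.

For any feasible $\mathbf p$, raise the probes to full power and apply (5) and (12). Since $C|u_i|\le1$, we obtain

$$\bigl(F(\mathbf p)-F(\mathbf p^0)\bigr)\ln2\le q(\mathbf u),$$

which proves (a).

For (b), suppose that $q(\mathbf v)>0$. Set $\mathbf u=\epsilon\mathbf v$, and set each follower to its response. For small $\epsilon>0$ this allocation is feasible, and it tends to $\mathbf p^0$ as $\epsilon\to0$. By (12), it gains $\epsilon^4q(\mathbf v)+O(\epsilon^6)>0$ nats.

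It remains to ensure restriction 5. At $\mathbf p^0$, the derivative in each follower's offset is zero. Since $\nabla\phi(\mathbf 0)=\nabla_{\mathbf x}\Phi(0,\mathbf 0)$, the derivative in each $u_i$ equals that of (12), which is also zero. The probes are at their upper bounds with positive derivatives. Thus $\mathbf p^0$ is a KKT point.

Finally, $\gamma_\ell(\mathbf p^0)$ takes finitely many values, so there is a constant integer $R$ with $2^R>1+\gamma_\ell(\mathbf p^0)$ for all $\ell$. For each link $\ell$, add an isolated link with $p^0=1$ and direct gain $2^R/(1+\gamma_\ell(\mathbf p^0))-1$. Each such pair carries exactly $R$ bits at $\mathbf p^0$, so $F(\mathbf p^0)$ becomes an integer. The gain set stays finite, and the other properties are unaffected. ■

*Proof: (Lemma 4)* (a) The variables are $y_0$ and $y_k,s_k,t_k$ for $1\le k\le K$. Write $t_0$ for $5y_0$, and set

$$q_K=y_K^4-\sum_{k=1}^K\Bigl[(t_k^2-t_{k-1}^2)^2+(t_ky_k-y_{k-1}^2)^2+(4y_k^2+s_k^2-y_{k-1}^2)^2\Bigr].$$

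Expanding, and writing integer coefficients as repeated terms, shows that $q_K$ is $B$-sparse for an absolute constant $B$.

Take $y_0=1$, $t_k=5$, and $y_k=y_{k-1}^2/5$. Then $0<y_k\le y_{k-1}/5$, so we may take $s_k=(y_{k-1}^2-4y_k^2)^{1/2}$. All the squares vanish, and $q_K=y_K^4>0$.

Now consider any point with $q_K>0$. Then $y_K\ne0$, and by homogeneity we may assume $|y_K|=1$. Each of the $3K$ squared expressions then has magnitude less than 1.

- The third expression gives $y_{k-1}^2\ge4y_k^2-1$. By downward induction, $y_k^2\ge3^{K-k}\ge1$ for all $k$. In particular, $y_0^2\ge K$.
- The first expression gives $t_k^2\ge25y_0^2-K\ge16y_0^2$.
- The second expression then gives $4|y_0||y_k|\le y_{k-1}^2+1\le2y_{k-1}^2$.

With $r_k=|y_k|/(2|y_0|)$, the last inequality reads $r_k\le r_{k-1}^2$. Since $r_0=\frac12$, we get $r_K\le2^{-2^K}$, which is (8).

(b) Take a system as in Fact 1 and introduce a variable $y_0$. Replace the three types of equation by the quadratic forms

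$$(x-y_0)y_0,\qquad(x+x'-x'')y_0,\qquad xx'-y_0^2.$$

For each original variable $x$, add a new variable $\bar x$ and the form $(2x-y_0)(2y_0-x)-\bar x^2$. When $y_0=0$, this form vanishes only at $x=\bar x=0$. When $y_0=1$, it can be made to vanish exactly if $x\in[\frac12,2]$. Hence the forms have a nonzero common root if and only if the system is solvable, and in that case they have one with $y_0=1$.

Next give each form private copies of its variables. For every two consecutive copies $v,v'$ of the same variable, add the form $(v-v')^2$. Keep the name $y_0$ for one copy of $y_0$. The equivalence is preserved, and each variable now occurs in at most three forms. Let $H(\mathbf v)$ be the sum of the squares of all the forms, and let $m$ be its number of variables. The coefficients of $H$ are integers bounded by an absolute constant.

If the system is unsolvable, the minimum of $H$ on the unit sphere is positive. It is the boundary point of $\{r:\exists\mathbf v,\ \|\mathbf v\|^2=1,\ H(\mathbf v)\le r\}$. By (7), taking $K$ to be a sufficiently large fixed multiple of $m$ gives

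$$H(\mathbf v)\ge2^{-2^K}\|\mathbf v\|^4\ge2^{-2^K}y_0^4\quad\text{for all }\mathbf v.\tag{13}$$

With this $K$, output $q=q_K-H$, where the two forms share only the variable $y_0$. After enlarging the absolute constant $B$, this form is $B$-sparse.

If the system is solvable, combine a root of $H$ having $y_0=1$ with the point from part (a). This gives $q>0$. Conversely, if $q>0$ at some point, then $q_K>0$ there, and (8) yields

$$H<q_K\le y_K^4\le2^{4-4\cdot2^K}y_0^4\le2^{-2^K}y_0^4.$$

So (13) fails, and the system is solvable. ■

*Proof: (Claim 1)* For hardness, apply Lemma 3 to the forms of Lemma 4(b). If $q$ is positive somewhere, the answer to all three questions is yes. Otherwise $\mathbf p^0$ is a global maximum, and all three answers are no. This proves hardness for unweighted sum-rate maximization under restrictions 2–5.

To obtain restriction 1 we use backlog reduction [11]. Let the $j$th link of the sum-rate instance go from node $2j-1$ to node $2j$. Join consecutive links by *connectors* $(2j,2j+1)$, which have direct gain 1, no cross gains, and $p^0=0$. Include 0 and 1 in $\mathcal G$. The first node is the source and the last is the destination. No two links share a transmitter or share a receiver, so the gains are consistent and each budget applies to a single link.

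Put $W_i=1$ at odd nodes and $W_i=0$ at even nodes. The original links then have $D_\ell=1$ and the connectors have $D_\ell=0$. Thus (2) is the original sum rate, and restrictions 2–5 are preserved.

For membership, take an arbitrary BPPC instance. Introduce variables $x_\ell=1+\gamma_\ell(\mathbf p)$, each defined by one quadratic equation after clearing the positive denominator in (1). Q1 is trivial for $\tau<0$. For $\tau=a/b$ with integers $a\ge0$ and $b>0$, it asks whether some feasible $\mathbf p$ satisfies

$$\prod_\ell x_\ell^{bD_\ell}>2^a.$$

By repeated squaring, both sides can be defined with polynomially many auxiliary variables and quadratic equations. Hence Q1 is in ∃ℝ. The same argument handles Q2, whose condition is $\prod_\ell x_\ell^{D_\ell}>\prod_\ell(1+\gamma_\ell(\mathbf p^0))^{D_\ell}$.

For Q3, let $S$ be the set of $r$ for which some feasible $\mathbf p$ has $F(\mathbf p)>F(\mathbf p^0)$ and $\|\mathbf p-\mathbf p^0\|^2<r$. Either $S$ is empty or $S=(r^*,\infty)$ with $r^*\ge0$. The answer is yes exactly when $S=(0,\infty)$. By (7), a nonzero $r^*$ is at least $2^{-2^J}$, where $J$ is a fixed polynomial in the input length. So the answer is yes if and only if $2^{-2^J}\in S$. This number is defined from $\frac12$ by $J$ squarings, which places Q3 in ∃ℝ. ■

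*Proof: (Claim 2)* Apply Lemma 3 to $q_K$, and arrange the links on a path as above. Then $L=\Theta(K)$, and $\mathbf p^0$ is not a local maximum. Consider any improving allocation, and let $p$ be the power of the link with offset $y_K$. We have $y_K=2\rho(p-\frac12)$ and $|y_0|\le\rho$. Lemma 3(a) and (8) give

$$0<\bigl|p-\tfrac12\bigr|\le2^{-2^K}.$$

A rational $p\ne\frac12$ with denominator $b$ satisfies $|p-\frac12|\ge1/(2b)$. Hence $b\ge2^{2^K-1}$, which proves the lower bound.

For the upper bound, consider the set of $r$ for which some feasible $\mathbf p$ satisfies

$$\prod_{\ell:D_\ell=1}(1+\gamma_\ell(\mathbf p))\ge(1+r)2^\tau.$$

Under restrictions 1–5 we have $\tau=O(L)$. The set is therefore defined by quadratic conditions in $O(L)$ variables with coefficients of $O(L)$ bits. If $\mathbf p^0$ can be improved, the boundary point of this set is positive, and (7) gives $\max F-F(\mathbf p^0)\ge2^{-2^{O(L)}}$.

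With unit noise and bounded gains, the partial derivatives of $F$ are $O(L)$ on the feasible cube. Rounding an optimal allocation down to $2^{O(L)}$ binary places thus preserves both feasibility and strict improvement. ■

*Proof: (Claim 3)* Take $\mathcal G$ from Claim 1 with $\eta=1$, and consider the hard unweighted instances with $n$ links, labeled $1,\dots,n$. Each link has a *type*, consisting of its label, its direct gain, and the labels and gains of the at most two links it hears. There are $O(n^3)$ possible types.

Let $\mathcal W_n$ contain one link of each type, joined into a path by connectors, with unit noise and budgets. The gain from a link with label $k$ to any other typed link is the gain that the latter's type lists for $k$, or zero if it lists none.

Given an instance, put queue length 1 at the transmitters of the $n$ types that occur in it, and 0 at all other nodes. Exactly these $n$ links have nonzero differential backlog, and they reproduce the instance. Switching off all other links never lowers $F$. Keep $\tau$, and extend $\mathbf p^0$ by zeros. If $\mathbf p^0$ was a global maximum it remains one, and if it was not a local maximum it still is not. These are the only two cases produced in the proof of Claim 1, so the answers to Q1–Q3 are preserved. Membership follows from Claim 1. ■
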